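\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{A Fourth-Root Law for Robust Federated Mean Estimation\\ from Secure Sums over Large Cohorts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive defenses for federated learning (FL) are meant to withstand adaptive attacks, but little is known about what adaptation is worth to either side. This work answers the question for a server that observes only secure sums. In each round the server picks an arbitrary $B$-bit encoding, a fraction $\delta\le1/4$ of the clients choose their inputs after seeing it, and the server learns the sum of the encoded inputs. Benign updates are Gaussian in $\R^d$, with identity covariance and a mean of norm at most $\sqrt d$. Suppose that $B$ is at least polylogarithmic, that cohorts have $\widetilde\Omega(B^2/\delta^2)$ clients, and that $\widetilde\Omega(1+d/\sqrt B)$ rounds are available. We prove that the best defense acting in $k$ stages estimates the mean with error
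\[
\widetilde\Theta\bigl(\delta\max\{d^{1/(2k)},\ d^{1/2}B^{-1/4}\}\bigr),
\]
where the hidden factors are polylogarithmic in the dimension, the cohort size and the horizon. For messages as long as the model, the error is $\delta\sqrt d$ without adaptation and $\delta d^{1/4}$ after one adaptation step. Further steps do not help, although against a non-adaptive attacker they bring the error down to $\widetilde O(\delta)$.
\end{abstract}

\section{Introduction}
Federated learning trains a shared model on data that stay with the clients \cite{mcmahan}. Secure aggregation protects these data further by showing the server only the sum of the clients' messages \cite{bonawitz}. It also hides poisoned updates, and this tension is a recognized open problem \cite{kairouz}. If a fraction $\delta$ of the clients is malicious and the server sees every update, it can estimate the mean of Gaussian updates in $\R^d$ with error $\widetilde O(\delta)$ \cite{dkklms,lrv}. The standard defenses that operate on sums are norm bounding \cite{rofl,acorn}, centered clipping \cite{history} and the geometric median \cite{rfa}. Their error grows like $\sqrt d$.

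Pan et al.\ \cite{pan} model adversarial FL as a Stackelberg game in which the defender observes only the aggregated model and no client identities. They argue that adaptive attacks are much stronger than fixed ones, and that the defender should respond by adapting online, in the simplest case with a single step. Their theory concerns first-order stationarity. It does not say how accurate the model is at equilibrium, how many adaptation steps are needed, or whether any defense can neutralize an adaptive attacker. We answer these questions for the aggregation step of the game. In our version the defender may announce \emph{any} encoding of the updates and then observes its sum.

The answer rests on three observations. First, a message of $B$ bits can hold the second moments of about $\sqrt B$ coordinates. These confine the mean of those coordinates to an ellipsoid of small trace. Many such ellipsoids together confine the whole mean to a neighborhood of a low-dimensional subspace, which one adaptation step can target. Second, no other encoding does better. An attacker can cancel the first-order effect of the mean on every encoding at once. What remains is of second order, and its size is controlled by the \emph{dimension} of the encoding, whatever its form. Third, the attacker can give up information slowly. In each stage it reveals a subspace that contains the mean and hides the position of the mean inside it.

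\textbf{The contributions} are listed below. Unless stated otherwise, they assume Gaussian benign updates with identity covariance and bounded mean, $\delta\le1/4$, and validated messages of at least polylogarithmic length. The lower bounds assume cohorts of $\widetilde\Omega(B^2/\delta^2)$ clients. Related work is discussed in Appendix~\ref{app:related}.
\begin{itemize}
\item Every defense has error $\widetilde\Omega(\delta\sqrt d/B^{1/4})$ against an adaptive attacker, with only a logarithmic dependence on the number of rounds (Theorem~\ref{thm:length}). Dimension-free robustness therefore needs messages of nearly quadratic length.
\item Every defense with $k$ stages has error $\widetilde\Omega(\delta d^{1/(2k)})$, at any polynomial message length (Theorem~\ref{thm:stages}).
\item A polynomial-time defense matches the larger of the two bounds in $\widetilde O(1+d/\sqrt B)$ rounds (Theorem~\ref{thm:upper}). For sub-Gaussian updates of unknown covariance, it has the same dependence on $d$ and $B$, with $\sqrt\delta$ in place of $\delta$.
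\item Non-adaptive attacks can be held to error $\widetilde O(\delta)$ in polynomially many rounds (Proposition~\ref{prop:static}). At $B=\widetilde\Theta(d)$, adaptation is thus worth a factor $\widetilde\Theta(d^{1/4})$ to each player.
\end{itemize}

\section{Model Formulation}
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $|\cdot|$ is the Euclidean norm.

\subsection{Federated Learning and Threat Model}
\textbf{FL objective.} In each of $H$ rounds the server addresses a cohort of $n$ clients. Exactly $M=\delta n$ of them are malicious, where $0<\delta\le1/4$. Each benign client holds an update $x\in\R^d$, and the server wants the mean update $\mu$.

\begin{assumption}[Benign updates]\label{ass:benign}
Benign updates are independent across clients and rounds, with law $\N(\mu,I)$ and $|\mu|\le\sqrt d$.
\end{assumption}

Estimating $\mu$ is the aggregation step of any gradient method. It is also the whole training problem for the loss $\frac12|w-x|^2$, whose excess risk at $\widehat w$ is $\frac12|\widehat w-\mu|^2$. The lower bounds therefore apply to complete training runs.

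\textbf{FL process.} In round $t$ the server announces a Borel \emph{encoding} $\varphi^t:\R^d\to\mathbb G^t$, where $\mathbb G^t$ is an abelian group of order at most $2^B$. Client $i$ supplies an input $x_i^t$, and the server observes only
\[
o^t=\sum_{i=1}^n\varphi^t(x_i^t).
\]
Messages are perfectly validated. A malicious client may choose any input in $\R^d$, but it must send the encoding of that input. This idealizes secure aggregation with input validation \cite{prio,rofl,acorn}.

\textbf{Attacker type and behavior.} An \emph{adaptive} attacker chooses the malicious inputs knowing $\mu$, the past, the current encoding and the current benign updates. It necessarily sees the encoding, since its clients have to evaluate it. A \emph{non-adaptive} attacker draws all malicious inputs independently from one distribution, which may depend on $\mu$ and on the defender's algorithm.

\subsection{Bayesian Stackelberg Game Model}
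The interaction is a zero-sum game with the following components.
\begin{itemize}
\item The defender leads by committing to a randomized strategy, and the attacker follows.
\item The attacker's private type $\xi$ determines $\mu$. In the lower bounds, $\xi$ is drawn from a prior $Q$ that the defender knows.
\item The defender's action is $\varphi^t$, and its observation is $o^t$. The attacker's action is the list of malicious inputs.
\item After round $H$ the defender outputs $\widehat w$ and pays $|\widehat w-\mu|$.
\end{itemize}

\section{Meta-Stackelberg Value}
A meta-Stackelberg defense \cite{pan} starts from a meta policy $\theta$, collects feedback $\tau$, and switches to an adapted policy $\Psi(\theta,\tau)$. We allow any number of such steps and arbitrary adaptation maps.

\begin{definition}[Staged defenses and their value]\label{def:value}
A \emph{$k$-stage defense} divides the rounds in advance into $k$ consecutive stages. The encodings of a stage depend only on the defender's coins and on the observations of earlier stages. The \emph{value} $\mathsf V_k$ is the infimum of all $\varrho$ for which some $k$-stage defense achieves $|\widehat w-\mu|\le\varrho$ with probability at least $2/3$, for every $|\mu|\le\sqrt d$ and every adaptive attack.
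\end{definition}

The case $k=1$ is an open-loop defense, $k=2$ is one-step adaptation, and $k=H$ imposes no restriction. Any use of feedback counts as adaptation, including feedback through an updated global model.

\begin{assumption}[Large cohort]\label{ass:cohort}
$n\ge CB^2\delta^{-2}\log(2BH)$ for a sufficiently large constant $C$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\ell=\log(2nd)$. Under Assumptions~\ref{ass:benign} and~\ref{ass:cohort}, if $B\ge C\ell^2$ and $H\ge C(1+d/\sqrt B)\ell^3$, then for every $1\le k\le H$,
\[
\frac{c}{\log^{5/2}(2ndH)}\ \le\ \frac{\mathsf V_k}{\delta\max\{d^{1/(2k)},\ d^{1/2}B^{-1/4}\}}\ \le\ C\ell^{3/2}.
\]
\end{theorem}

The theorem combines Theorems~\ref{thm:upper}, \ref{thm:length} and~\ref{thm:stages} below. Suppose that its hypotheses hold with $n$ and $H$ polynomial in $d$. Then error $\delta\cdot\mathrm{polylog}(d)$ requires both $B=\widetilde\Omega(d^2)$ and $k=\Omega(\log d/\log\log d)$. Table~\ref{tab} shows the case of messages as long as the model.

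\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Defender & Attacker & Optimal error\\
\midrule
no adaptation & adaptive & $\delta\,d^{1/2}$\\
one adaptation step & adaptive & $\delta\,d^{1/4}$\\
unlimited adaptation & adaptive & $\delta\,d^{1/4}$\\
unlimited adaptation & non-adaptive & $\delta$\\
\bottomrule
\end{tabular}
\caption{Errors up to logarithmic factors for $B=\widetilde\Theta(d)$, under Assumptions~\ref{ass:benign} and~\ref{ass:cohort}, with a sufficiently large polynomial number of rounds. The lower bound in the last row is classical \cite{dkklms,lrv}.}
\label{tab}
\end{table}

\section{Optimal Defenses and Attacks}
This section states the steps of the argument. All proofs are in Appendix~\ref{app:theory}.

\subsection{Robust Aggregation via Staged Adaptation}
Each round of the defense examines a projection $Ax\in\R^m$, where $m$ is about $\sqrt B$. Clients send their coordinates modulo a short window, together with all pairwise products. To move the mean of the projection, the attacker must add variance in the direction of the move, and the window limits the total variance it can add. The round therefore yields an ellipsoid of trace $\widetilde O(\delta^2m)$ that contains $A\mu$ (Lemma~\ref{lem:block}).

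The attacker may choose a different ellipsoid in every round. The next lemma prevents it from keeping many directions long in all of them. Here $\|\cdot\|_*$ is the sum of the singular values.

\begin{lemma}\label{lem:design}
Let $1\le j\le m\le p$. There are $N\le C(p/m)\log(2p)$ matrices $A_i\in\R^{m\times p}$ with orthonormal rows such that every $X\in\R^{p\times j}$ with orthonormal columns satisfies
\[
\frac1N\sum_{i=1}^N\|A_iX\|_*\ge c\,j\sqrt{m/p}.
\]
\end{lemma}

Algorithm~\ref{alg} in Appendix~\ref{app:algo} combines the ellipsoids by weighted least squares. It accepts the estimate in the well-determined directions and passes the other directions to the next stage.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:benign} hold, with $B\ge C\ell^2$ and $n\ge C\sqrt B/\delta^2$. For every $k\ge1$, Algorithm~\ref{alg} uses at most $k$ stages and $C(1+d/\sqrt B)\ell^3$ rounds. Against every adaptive attack, with probability at least $0.99$,
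\[
|\widehat w-\mu|\le C\ell^{3/2}\,\delta\max\{d^{1/(2k)},\ d^{1/2}B^{-1/4}\}.
\]
If the Gaussian law is replaced by any law with $\E e^{\langle u,x-\mu\rangle}\le e^{|u|^2/2}$ for all $u$, a variant of the algorithm satisfies the same bound with $\sqrt\delta$ in place of $\delta$.
\end{theorem}

A non-adaptive attacker answers consistently, so a long message can be split over many rounds. Bounds of the following kind are essentially known \cite{lrv,streaming}. We include one for comparison.

\begin{proposition}\label{prop:static}
Let Assumption~\ref{ass:benign} hold and let $B\ge C\ell$. There is a defense with $O(\log 2d)$ stages and $\mathrm{poly}(d,1/\delta,\ell)$ rounds whose error against every non-adaptive attack is at most $C\ell\delta$, with probability at least $0.98$.
\end{proposition}

\subsection{A Sufficient Condition for Masking the Aggregate}
Both lower bounds use an attacker that forces the aggregate to a prescribed value. We first replace the group by an integer lattice.

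\begin{lemma}\label{lem:lift}
For every encoding $\varphi$ there are $r\le B$, inputs $z_0,\dots,z_r$, and a Borel map $(c_1,\dots,c_r):\R^d\to\{-1,0,1\}^r$ with two properties. The map sends $z_0$ to $0$ and $z_j$ to the $j$-th unit vector. The integers $\sum_{i=1}^nc_j(x_i)$, $j\le r$, determine $\sum_{i=1}^n\varphi(x_i)$.
\end{lemma}

Fix one such lift for each $\varphi$, and let $V_\varphi=\operatorname{span}\{1,c_1,\dots,c_r\}$. Put $M'=\lfloor M/3\rfloor$ and $\alpha=M'/n$. Under Assumption~\ref{ass:cohort} we have $\delta/4\le\alpha\le\delta/3$. For a probability measure $\nu$ on $\R^d$, define
\[
\|f\|_\nu=\E_\nu|f|+\frac{\|f\|_\infty}{8B},\qquad \|f\|_\infty=\sup_x|f(x)|.
\]

\begin{lemma}[Masking]\label{lem:mask}
Let Assumption~\ref{ass:cohort} hold. For every encoding $\varphi$ and all probability measures $\gamma,\nu$ on $\R^d$, there is a group element $o(\varphi,\gamma,\nu)$ with the following property. Suppose that the benign law $P$ and some probability measure $P'$ satisfy
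\begin{equation}\label{eq:mask}
\bigl|(1-\delta)\E_Pf+\alpha\E_{P'}f-(1-\delta+\alpha)\E_\gamma f\bigr|\le\frac\alpha2\|f\|_\nu\qquad\text{for all }f\in V_\varphi .
\end{equation}
Then the attacker can make the aggregate equal to $o(\varphi,\gamma,\nu)$ with probability at least $1-1/(100H)$.
\end{lemma}

The forced value does not depend on $P$ or $P'$. It reveals only what $\gamma$ and $\nu$ reveal.

\subsection{Non-Asymptotic Lower Bounds}
For the first bound, $\gamma$ and $\nu$ are a fixed Gaussian, so the aggregate reveals nothing. The measure $P'$ is a Gaussian shifted against $\mu$.

\begin{theorem}[Message length]\label{thm:length}
Under Assumptions~\ref{ass:benign} and~\ref{ass:cohort}, there are a prior $Q$ and an adaptive attack such that every defense satisfies, with probability at least $0.8$,
\[
|\widehat w-\mu|\ge\frac{c\,\delta\sqrt d}{B^{1/4}\log(2BH)}.
\]
The attack uses only $\mu$, the current encoding and the current benign updates.
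\end{theorem}

For the second bound, $\gamma$ and $\nu$ change from stage to stage. They reveal a decreasing sequence of subspaces that contain $\mu$, and they never reveal its sign.

\begin{theorem}[Number of stages]\label{thm:stages}
Under Assumptions~\ref{ass:benign} and~\ref{ass:cohort}, for every $k$ there are a prior $Q$ and an adaptive attack such that every $k$-stage defense satisfies, with probability at least $0.48$,
\[
|\widehat w-\mu|\ge\frac{c\,\delta\,d^{1/(2k)}}{\log^{5/2}(2dBH/\delta)}.
\]
The attack uses only the type, the index of the stage, the current encoding and the current benign updates.
\end{theorem}

Neither bound restricts the defender's computation. Both remain true after unlimited pre-training on the correct prior and the correct attack.

\section{Conclusion and Future Work}
For Gaussian updates and large cohorts, we have determined the Stackelberg value of robust aggregation from secure sums, up to logarithmic factors. With messages as long as the model, one adaptation step improves the dependence on the dimension from $d^{1/2}$ to $d^{1/4}$, and an adaptive attacker prevents any further polynomial gain. Three questions remain: the value for cohorts much smaller than $B^2/\delta^2$, the value with far fewer than $d/\sqrt B$ rounds, and the exact dependence on $\delta$ when the covariance is unknown.

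\appendix
\section{Broader Impacts and Limitations}
\textbf{System design.} In the regime of Theorem~\ref{thm:main}, better validation cannot remove the dependence on the dimension, because validation is already perfect. With messages much shorter than $d^2$, a system has to leave the model. It can open sums over small groups, bind clients to their inputs before revealing random encodings, or securely compute something other than a sum.

\textbf{Cohort size and rounds.} Assumption~\ref{ass:cohort} asks for more clients than current systems use. Some such condition is needed, since a cohort of one reveals its message, but we do not claim that this one is sharp. The defense needs far fewer clients. At $B=\widetilde\Theta(d)$, however, it spends $\widetilde O(\sqrt d)$ rounds on one mean.

\textbf{Scope.} The results concern untargeted poisoning and a server without trusted data. We make no claim about the running time of the attacks. Our game shares its observation structure with that of \cite{pan}, but its actions differ. There, the defender tunes a few parameters of aggregation rules, some of which are not sums.

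\section{Further Justification of the Model}
\textbf{Defenses covered.} Any processing of a single update followed by a sum is an encoding. Examples are clipping around a moving center, sign voting, and reweighting by similarity to a public reference direction. The Weiszfeld iteration and power iteration use one round per sum. For updates quantized to $q$ levels, the coordinate-wise median and all trimmed means are functions of the coordinate histograms, which form a sum with $B=O(dq\log n)$. Rules that compare pairs of individual updates, such as Krum, are not covered.

\textbf{Attackers who do not see benign updates.} In the proof of Lemma~\ref{lem:mask}, the benign updates are used only to cancel sampling noise. If $n\ge C(HB^2/\delta)^2$, the attacker can drown this noise instead. In the notation of that proof, the third group submits $t_j-\lfloor\E S_j\rfloor+U_j$ copies of $z_j$, with independent $U_j$ uniform on $\{0,\dots,\lfloor M'/(4B)\rfloor\}$. This takes at most $5M'/8+2B\le M'$ clients. The lifted sum is then within total variation distance $4B^2(\sqrt n+1)/M'\le1/(100H)$ of $(t_j+U_j)_j$, whose law depends only on $(\varphi,\gamma,\nu)$. Both lower bounds follow as before, with the $U_j$ counted among the coins.

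\section{Algorithms}\label{app:algo}
\paragraph{The encoding of a projection.}
Let $L_0=C\sqrt\ell\ge1$ and $L=5L_0$. Given $A\in\R^{m\times d}$ with orthonormal rows, a client computes $y=Ax$ and the following \emph{features}.
\begin{enumerate}
\item For each $i\le m$ and $e\in\{0,\frac12\}$, the binary digits of the integer $\lfloor y_i/L_0+e\rfloor$, truncated to $[-d-2,d+2]$ and written in a fixed-length code.
\item For each $i\le m$ and $e\in\{0,\frac12\}$, the residue $(y_i+eL)\bmod L\in[0,L)$.
\item All pairwise products of these $2m$ residues, including squares.
\end{enumerate}
There are $O(m^2\ell)$ features, all in $[0,L^2]$. Each is rounded down to a multiple of $\zeta=\delta/(8mL)$ and summed in a cyclic group large enough to avoid overflow. Since $\delta\ge1/n$, a feature takes $O(\ell)$ bits. The message therefore has at most $C_0^2m^2\ell^2$ bits for a constant $C_0$. The proof of Lemma~\ref{lem:block} describes how the server turns the feature averages into a center $\widehat y$ and a matrix $\Sigma$.

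\begin{algorithm}[ht]
\caption{Staged defense}\label{alg}
\begin{algorithmic}[1]
\STATE $m\gets\min\{d,\lfloor\sqrt B/(C_0\ell)\rfloor\}$, \ $k'\gets\min\{k,\lceil\log_2 2d\rceil\}$, \ $\Lambda\gets\max\{d^{1/k'},d/m\}$
\STATE $W\gets\R^d$, \ $\widehat w\gets0$
\WHILE{$W\ne\{0\}$}
\STATE $p\gets\dim W$, \ $m'\gets\min\{m,p\}$, \ $j\gets\lceil p/\Lambda\rceil$
\STATE Identify $W$ with $\R^p$. Take $A_1,\dots,A_N$ from Lemma~\ref{lem:design} for $(j,m',p)$, extended by zero on $W^\perp$.
\STATE Run one round for each $A_i$ and decode $(\widehat y_i,\Sigma_i)$.
\STATE $v\gets$ a minimizer over $W$ of $\Phi(v)=\frac1N\sum_i(A_iv-\widehat y_i)^\top\Sigma_i^{-1}(A_iv-\widehat y_i)$
\STATE $W'\gets$ the span of the $j-1$ lowest eigenvectors of $\Omega=\frac1N\sum_iA_i^\top\Sigma_i^{-1}A_i$ on $W$
\STATE $\widehat w\gets\widehat w+(\text{the component of }v\text{ orthogonal to }W')$, \ $W\gets W'$
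\ENDWHILE
\end{algorithmic}
\end{algorithm}

Each pass through the loop is one stage. The dimensions, and hence the stage lengths, are known in advance. If decoding fails, the algorithm outputs $0$. Given the matrices, which come from Gaussian samples, it uses polynomially many linear-algebra operations.

\section{Theoretical Results}\label{app:theory}
Besides Hoeffding's inequality, we use the following standard facts. For (F1) and (F2) see \cite[Chapters 9 and 11]{odonnell}, and for (F3) see \cite{ds}.
\begin{enumerate}
\item[(F1)] A polynomial $p$ of degree at most $l$ in independent standard Gaussians, or in independent uniform signs, satisfies $\|p\|_q\le(q-1)^{l/2}\|p\|_2$ for $q\ge2$. Taking $q=4$ and applying H\"older's inequality gives $\|p\|_2\le3^l\|p\|_1$.
\item[(F2)] Let $f=\sum_lf_l$ be the decomposition of a bounded function into Hermite components of degree $l$. For $|t|<1$ and almost every $g$, the mean of $f$ under $\N(tg,(1-t^2)I)$ is $\sum_lt^lf_l(g)$.
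\item[(F3)] A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$. For a standard Gaussian $a\times b$ matrix with $a\ge b$, the expectations of the extreme singular values lie in $[\sqrt a-\sqrt b,\sqrt a+\sqrt b]$.
\end{enumerate}

\subsection{Analysis of the Defense}
\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $Z$ be a standard Gaussian $m\times j$ matrix. From $\|Z\|_F^2\le\|Z\|_*\|Z\|_\op$ and the Cauchy--Schwarz inequality,
\[
\E\|Z\|_*\ge\frac{(\E\|Z\|_F)^2}{\E\|Z\|_\op}\ge\frac{mj/2}{2\sqrt m}=\frac{j\sqrt m}4 .
\]
Let $G_1,\dots,G_N$ be independent standard Gaussian $m\times p$ matrices, and put $D(X)=\frac1N\sum_i\|G_iX\|_*$. For fixed $X$, this is a $\sqrt{j/N}$-Lipschitz function of the $G_i$. Hence $D(X)<j\sqrt m/8$ has probability at most $e^{-Njm/128}$.

The matrices $X$ have a Frobenius net of radius $1/(128\sqrt p)$ and size at most $(257p)^{pj}$. With $N=\lceil C(p/m)\log 2p\rceil$, we get $D\ge j\sqrt m/8$ on the whole net with probability at least $3/4$. By Markov's inequality, $\frac1N\sum_i\|G_i\|_\op\le8\sqrt p$ with probability at least $3/4$. In that case, moving to the nearest net point changes $D$ by at most $\sqrt j/16$. On both events, $D(X)\ge j\sqrt m/16$ for all $X$.

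By (F3), $\max_i\|G_i\|_\op\le C'\sqrt p$ also holds with probability at least $3/4$. On the intersection of the three events, put $A_i=(G_iG_i^\top)^{-1/2}G_i$. These matrices have orthonormal rows, and $\|G_iX\|_*\le\|G_i\|_\op\|A_iX\|_*$ gives the claim.
\end{proof}

Consider a round with matrix $A\in\R^{m\times d}$. Let $a$ and $\Gamma$ be the empirical mean and covariance of the benign vectors $y=Ax$. Call the round \emph{regular} if
\[
\|y-A\mu\|_\infty<L_0/4\ \text{ for every benign client},\qquad|a-A\mu|\le\delta/2,\qquad\|\Gamma-I\|_\op\le\delta/2 .
\]

\begin{lemma}\label{lem:block}
In a regular round, a server that knows every feature average to within $\zeta$ can compute $\widehat y$ and $\Sigma\succ0$ with
\[
(\widehat y-A\mu)^\top\Sigma^{-1}(\widehat y-A\mu)\le1,\qquad\tr\Sigma\le8\delta^2L^2m .
\]
Without the condition on $\Gamma$, another choice of $\Sigma$ satisfies the first inequality and $\tr\Sigma\le8\delta L^2m$.
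\end{lemma}

\begin{proof}
\emph{Coarse location.} Fix a coordinate $i$. The benign values $y_i$ lie in an open interval of length $L_0/2$, and none of their integers is truncated. So for one offset $e$ all benign clients have the same integer, and for the other offset they have at most two different integers.

Accept an offset if every digit has a value with observed frequency at least $0.7$. The unanimous offset is accepted, because $\delta\le1/4$ and $\zeta<0.01$. For any accepted offset, each winning digit is held by at least $0.69-\delta>(1-\delta)/2$ of the cohort among the benign clients alone, that is, by a strict majority of them. The winning digits therefore spell the more frequent benign integer. The server thus finds a point within $L_0$ of all benign values $y_i$.

\emph{Unwrapping.} The two offsets define two partitions of $\R$ into cells of length $L$. Since $2L_0<L/2$, one of them has a cell $I_i$ containing the closed $L_0$-neighborhood of that point. For each client, let $z_i$ be the point of $I_i$ congruent to $y_i$ modulo $L$. It equals the left endpoint of $I_i$ plus one of the residues. Benign clients have $z=y$, and all clients have $z\in\prod_iI_i$.

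Let $\bar z$ and $S$ be the mean and covariance of $z$ over the cohort. The features give estimates $\widehat y$ and $\widehat S$ with
\[
|\widehat y-\bar z|\le\zeta\sqrt m\le\delta/2,\qquad\|\widehat S-S\|_\op\le4mL\zeta=\delta/2 .
\]

\emph{The ellipsoid.} Let $a'$ and $\Gamma'$ be the mean and covariance of $z$ over the malicious clients. Then
\[
\bar z-a=\delta(a'-a),\qquad S=(1-\delta)\Gamma+\delta\Gamma'+\delta(1-\delta)(a'-a)(a'-a)^\top .
\]
It follows that
\begin{equation}\label{eq:outer}
(\bar z-a)(\bar z-a)^\top\preceq2\delta\bigl(S-(1-\delta)\Gamma\bigr)\preceq2\delta\bigl(\widehat S-(1-2\delta)I\bigr).
\end{equation}
Put $\Sigma=4\delta(\widehat S-(1-3\delta)I)$, so that $\Sigma\succeq4\delta^2I$. The vectors $\widehat y-A\mu$ and $\bar z-a$ differ by at most $\delta$ in norm. Hence
\[
(\widehat y-A\mu)(\widehat y-A\mu)^\top\preceq2(\bar z-a)(\bar z-a)^\top+2\delta^2I\preceq\Sigma,
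\]
which is the first claim. Next, $\tr S$ is at most the cohort average of $|z-a|^2$, which is at most $(1+\delta/2)m+\delta L^2m$. So $\tr\Sigma\le4\delta^2m(L^2+4)\le8\delta^2L^2m$.

For the last statement, use only $\Gamma\succeq0$ in the first inequality of \eqref{eq:outer}, put $\Sigma=4\delta(\widehat S+2\delta I)$, and note that $\tr S\le L^2m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In every stage $j\le m'$, because $\Lambda\ge\max\{1,d/m\}$. The new dimension is $j-1<p/\Lambda$, and $\Lambda^{k'}\ge d$. So the loop stops within $k'$ stages. Each stage has at most $C(d/m)\log2d$ rounds, and $d/m\le1+C\ell d/\sqrt B$. This gives the bound on the number of rounds.

The matrix of a round is independent of that round's benign updates. Gaussian tail bounds, (F3) and a union bound show that all rounds are regular with probability at least $0.99$, since $n\ge C(m+\ell)/\delta^2$. Assume this from now on.

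Fix a stage, and let $\mu_W$ be the projection of $\mu$ on $W$. Lemma~\ref{lem:block} gives $\Phi(\mu_W)\le1$. Since $v$ minimizes the nonnegative quadratic $\Phi$,
\begin{equation}\label{eq:ls}
(\mu_W-v)^\top\Omega(\mu_W-v)=\Phi(\mu_W)-\Phi(v)\le1 .
\end{equation}
Let $\lambda_j$ be the $j$-th smallest eigenvalue of $\Omega$ on $W$, and let the columns of $X$ be its $j$ lowest eigenvectors. We have $\|A_iX\|_*\le\|\Sigma_i^{1/2}\|_F\|\Sigma_i^{-1/2}A_iX\|_F$. With Jensen's inequality and Lemma~\ref{lem:design}, this gives
\[
j\lambda_j\ge\tr(X^\top\Omega X)\ge\frac1N\sum_i\frac{\|A_iX\|_*^2}{\tr\Sigma_i}\ge\frac{c\,j^2}{\delta^2L^2p}.
\]
By \eqref{eq:ls}, the component of $\mu_W-v$ orthogonal to $W'$ has squared norm at most $1/\lambda_j\le C\delta^2L^2\Lambda$.

The components fixed in the different stages lie in mutually orthogonal subspaces that span $\R^d$. Therefore
\begin{equation}\label{eq:total}
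|\widehat w-\mu|\le C\delta L\sqrt{k'\Lambda}.
\end{equation}
Substituting $L\le C\sqrt\ell$, $k'\le C\ell$ and $\Lambda\le C\max\{d^{1/k},\ell d/\sqrt B\}$ proves the bound. For sub-Gaussian updates, the first two regularity conditions still hold with probability $0.99$. The last statement of Lemma~\ref{lem:block} then replaces $\delta^2$ by $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Let $s=\lceil Cd^2\ell^4/\delta^2\rceil$. Consider Algorithm~\ref{alg} with $m=d$ and $k'=\lceil\log_22d\rceil$, tuned for a virtual cohort of $ns$ clients with the same malicious fraction and the same attack distribution. Note that $\log(2nsd)=O(\ell)$.

Simulate a virtual round by querying each feature alone, with precision $\zeta/2$, for $s$ rounds and averaging. This needs $O(\ell)$ bits per round. Before rounding, the resulting average and the virtual one are both means of $ns$ independent variables in $[0,L^2]$, and they have the same expectation. By Hoeffding's inequality and a union bound, they differ by at most $\zeta/2$ throughout, with probability $0.99$. Lemma~\ref{lem:block} therefore applies, and \eqref{eq:total} with $\Lambda\le2$ gives the result.
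\end{proof}

\subsection{Proofs of the Masking Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Fix any $z_0$. Choose a maximal list $z_1,\dots,z_r$ such that the elements $e_j=\varphi(z_j)-\varphi(z_0)$ have $2^r$ distinct subset sums. Then $r\le B$.

For any $x$, appending $\varphi(x)-\varphi(z_0)$ to the list creates two equal subset sums. Exactly one of them contains the new element. Hence $\varphi(x)=\varphi(z_0)+\sum_jc_j(x)e_j$ with $c_j(x)\in\{-1,0,1\}$. Choose one such representation for each value of $\varphi$, taking the obvious ones at $z_0,\dots,z_r$. Summing over the clients proves the second property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Define
\[
\tau_j=n\bigl[(1-\delta+\alpha)\E_\gamma c_j+\alpha\E_\nu c_j\bigr],\qquad t_j=\Bigl\lceil\tau_j+\frac{M'}{4B}\Bigr\rceil,\qquad o(\varphi,\gamma,\nu)=n\varphi(z_0)+\sum_jt_je_j .
\]
Let $\Delta(f)$ be the linear functional inside the absolute value in \eqref{eq:mask}. Embed $V_\varphi$ diagonally in $L^1(\nu)\oplus V_\varphi$, normed by $\E_\nu|f_1|+\|f_2\|_\infty/(8B)$. The Hahn--Banach theorem gives a function $h$ and a functional $\Delta'$ with
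\[
\Delta(f)=\frac\alpha2\bigl(\E_\nu[hf]+\Delta'(f)\bigr),\qquad|h|\le1,\qquad|\Delta'(f)|\le\frac{\|f\|_\infty}{8B}.
\]
Since $\Delta(1)=0$, we have $|\E_\nu h|\le1/(8B)$. Let $\nu'$ be the probability measure with density $1-(h-\E_\nu h)/2\ge0$ with respect to $\nu$.

A first group of $M'$ malicious clients draws its inputs from $P'$, and a second group of $M'$ draws from $\nu'$. Let $S_j$ be the sum of $c_j$ over these two groups and the benign clients. The terms $\E_\nu[hc_j]$ cancel, so
\[
|\E S_j-\tau_j|=\frac{M'}2\bigl|\Delta'(c_j)+\E_\nu h\cdot\E_\nu c_j\bigr|\le\frac{M'}{8B}.
\]
By Hoeffding's inequality, $|S_j-\E S_j|\le M'/(8B)$ for all $j$, except with probability $2B\exp(-n\alpha^2/(128B^2))$. This is at most $1/(100H)$ by Assumption~\ref{ass:cohort}.

Outside this event, $0\le t_j-S_j\le M'/(2B)+1$ for every $j$. Hence $\sum_j(t_j-S_j)\le M'/2+B\le M'$. The remaining malicious clients, at least $M'$ in number, form a third group. They submit $z_j$ exactly $t_j-S_j$ times and $z_0$ otherwise. The lifted sum is then $(t_j)_j$.
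\end{proof}

\subsection{The Lower Bound in the Message Length}
\begin{proof}[Proof of Theorem~\ref{thm:length}]
Put
\[
q=\log(100BH),\qquad\varepsilon=\frac1{8qB^{1/4}},\qquad\rho=\frac{\alpha\varepsilon}{1-\delta}\le\varepsilon,\qquad\sigma=(1-\rho^2)^{-1/2}.
\]
Draw $g\sim\N(0,I)$, and let $P_t=\N(\sigma tg,\sigma^2(1-t^2)I)$. Take $\mu=\sigma\rho g$, so that the benign law is $P=P_\rho$. Take $P'=P_{-\varepsilon}$ and $\gamma=\nu=P_0$. The last two measures do not depend on $g$.

\emph{Step 1: the linear term cancels.} Fix an encoding $\varphi$. For $f\in V_\varphi$, let $f_l$ be the Hermite components of $x\mapsto f(\sigma x)$. By (F2), the left side of \eqref{eq:mask} equals
\[
\Bigl|\sum_{l\ge1}\bigl((1-\delta)\rho^l+\alpha(-\varepsilon)^l\bigr)f_l(g)\Bigr|.
\]
The coefficient for $l=1$ vanishes, and $(1-\delta)\rho^l\le\alpha\varepsilon^l$. So this is at most $2\alpha\sum_{l\ge2}\varepsilon^l|f_l(g)|$.

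\emph{Step 2: each component is controlled by $\|f\|_\nu$.} Let $q'=q/(q-1)$. By H\"older's inequality and (F1),
\[
\|f_l\|_2^2\le\|f\|_{L^{q'}(\nu)}\|f_l\|_q\le\|f\|_{L^{q'}(\nu)}\,q^{l/2}\|f_l\|_2 .
\]
Moreover, $\|f\|_{L^{q'}(\nu)}\le(\E_\nu|f|)^{1/q'}\|f\|_\infty^{1/q}\le(8B)^{1/q}\|f\|_\nu\le e\|f\|_\nu$. Hence $\|f_l\|_2\le e\,q^{l/2}\|f\|_\nu$.

\emph{Step 3: a bound that is uniform in $f$.} For $l\ge2$, the space $\{f_l:f\in V_\varphi\}$ has dimension at most $B$. Let $(\psi_{l,i})_i$ be an orthonormal basis of it, and put $K_l=(\sum_i\psi_{l,i}^2)^{1/2}$. Then $|f_l(g)|\le\|f_l\|_2K_l(g)$ for all $f\in V_\varphi$. The triangle inequality in $L^{q/2}$ and (F1) give $\|K_l\|_q\le\sqrt B\,q^{l/2}$. Therefore $Y=\sum_{l\ge2}\varepsilon^lq^{l/2}K_l$ satisfies
\[
\|Y\|_q\le\sqrt B\sum_{l\ge2}(\varepsilon q)^l\le2\sqrt B(\varepsilon q)^2=\frac1{32}.
\]
By Markov's inequality, $Y(g)\le e/32$ except with probability $e^{-q}\le1/(100H)$. For such $g$ and all $f\in V_\varphi$, the left side of \eqref{eq:mask} is at most
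\[
2\alpha e\,Y(g)\|f\|_\nu\le\frac{e^2}{16}\alpha\|f\|_\nu\le\frac\alpha2\|f\|_\nu .
\]

\emph{Step 4: the whole game.} The attacker applies Lemma~\ref{lem:mask} whenever \eqref{eq:mask} holds for the current encoding. Fix the defender's coins. Define the \emph{reference play} by answering each encoding $\varphi$ with $o(\varphi,\gamma,\nu)$. Its $H$ encodings and its output $w_0$ do not depend on $g$.

The actual play follows the reference play until, for some reference encoding, either \eqref{eq:mask} or the masking fails. By a union bound, the two plays coincide with probability at least $0.98$.

Among balls of a given radius, the centered one has the largest Gaussian measure. By the Chernoff bound for $\chi^2_d$,
\[
\Pr\bigl(|\mu-w_0|\le\sigma\rho\sqrt d/20\bigr)\le\Pr\bigl(|g|^2\le d/400\bigr)\le(e/400)^{d/2}<0.09 .
\]
Also $\Pr(|\mu|>\sqrt d)\le\sigma^2\rho^2<0.01$. Let $Q$ be the law of $\mu$ conditioned on $|\mu|\le\sqrt d$. Under $Q$, the error exceeds $\rho\sqrt d/20$ with probability at least $0.88$. Finally, $\rho\ge\delta/(32qB^{1/4})$.
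\end{proof}

\subsection{The Lower Bound in the Number of Stages}
Let $b=\lfloor d^{1/k}\rfloor$. Choose an integer $J$ with $2\le J\le C\log(2dBH/\delta)$, and define $\eta$ and $R$, so that
\begin{equation}\label{eq:params}
\eta:=(400BH+d)\,2^{-J}\le\frac{\alpha}{32B},\qquad R:=\frac{\alpha\sqrt b}{432J^{5/2}}.
\end{equation}
Split $\R^{bp}$ into $p$ blocks of $b$ coordinates. For $s\in\{\pm1\}^{bp}$ and $w\in\R^p$, let $s\circ w$ be the vector obtained by multiplying the $i$-th block of $s$ by $w_i$. The map $w\mapsto(s\circ w)/\sqrt b$ is a linear isometry. The next lemma says that the attacker can hide $u$ at the price of revealing $s$.

\begin{lemma}\label{lem:stage}
Let $U:\R^{bp}\to\R^d$ be a linear isometry. There are probability measures $\gamma$ and $\nu$, depending only on $U$ and $s$, with the following property. Fix an encoding $\varphi$ and $u\in\{\pm1\}^p$. Draw $s$ uniformly, and let $\mu=R\,U(s\circ u)/\sqrt{bp}$. Then \eqref{eq:mask} holds for $P=\N(\mu,I)$ and $P'=\gamma$ with probability at least $1-1/(100H)$.
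\end{lemma}

\begin{proof}
Put $\rho=R/\sqrt{bp}$ and $\beta=3\rho\sqrt J$. Then $\rho\le1$, $\beta\le1/2$, and
\begin{equation}\label{eq:beta}
36\,\beta J^2\sqrt p=\alpha/4 .
\end{equation}

\emph{Step 1: passing to the cube.} Let $\pi$ be the density of $\frac12\N(\rho,1)+\frac12\N(-\rho,1)$. The density of $\N(\pm\rho,1)$ is $\pi(y)(1\pm\tanh\rho y)$. Let $\chi(y)$ be $\tanh(\rho y)/\beta$ clipped to $[-1,1]$, which is an odd function. For $z\in[-1,1]^{bp}$, let $\Pi_z$ be the law of $Uy+(I-UU^\top)x'$. Here $x'\sim\N(0,I)$ and the coordinates $y_i$ are independent, and $y_i$ has density $\pi(1+z_i\chi)$.

Clipping occurs only where $|y|>\beta/\rho=3\sqrt J$. This set has $\pi$-measure at most $2e^{-2J}\le2^{-J}$. Hence $P$ and $\Pi_{\beta\,s\circ u}$ are within $L^1$ distance $d\,2^{-J}$.

Let $w$ be uniform on $\{\pm1\}^p$. Independently, let $t=\frac12\cos\vartheta$ with $\vartheta$ uniform on $[0,\pi]$. Define
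\[
\gamma=\Pi_0,\qquad\nu=\E_{t,w}\,\Pi_{t\,s\circ w}.
\]
For $f\in V_\varphi$, the function $F_f(z)=\E_{\Pi_z}f$ is a multilinear polynomial bounded by $\|f\|_\infty$ on the cube. Write $F_{f,l}$ for its homogeneous part of degree $l$, and split $F_f=F_f^{\le J}+F_f^{>J}$ by degree.

\emph{Step 2: high degrees are negligible.} For fixed $w$, the vector $s\circ w$ is uniform on $\{\pm1\}^{bp}$. Parseval's identity gives $\E_s|F_{c_i}^{>J}(t\,s\circ w)|\le2^{-J}$ whenever $|t|\le1/2$. By Markov's inequality, with probability at least $1-1/(100H)$ over $s$,
\[
\sum_{i\le r}\Bigl(|F_{c_i}^{>J}(\beta\,s\circ u)|+\E_{t,w}|F_{c_i}^{>J}(t\,s\circ w)|\Bigr)\le200BH\,2^{-J}.
\]
Fix such an $s$. The coefficient of $c_i$ in any $f\in V_\varphi$ is $f(z_i)-f(z_0)$, which is at most $2\|f\|_\infty$ in absolute value. Constants have no high-degree part. So every $f\in V_\varphi$ satisfies
\begin{align}
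\bigl|\E_Pf-F_f^{\le J}(\beta\,s\circ u)\bigr|&\le\eta\|f\|_\infty,\label{eq:tail1}\\
m_f:=\E_{t,w}\bigl|F_f^{\le J}(t\,s\circ w)\bigr|&\le\E_\nu|f|+\eta\|f\|_\infty.\label{eq:tail2}
\end{align}

\emph{Step 3: low degrees are controlled by $\nu$.} Let $G$ be a univariate polynomial of degree at most $J$. Its coefficients in the Chebyshev basis $T_0,\dots,T_J$ are at most $2\E|G(\cos\vartheta)|$ in absolute value. The recursion $T_i^{(l+2)}(0)=(l^2-i^2)T_i^{(l)}(0)$ gives $|T_i^{(l)}(0)|\le J^l$ for $i\le J$. So for $l\ge1$, the $l$-th monomial coefficient of $G$ is at most $2J^{l+1}\E|G(\cos\vartheta)|$ in absolute value.

Put $h_l(w)=F_{f,l}(s\circ w)$. Apply the last bound to $G(x)=\sum_{l\le J}(x/2)^lh_l(w)$ and average over $w$:
\[
\E_w|h_l(w)|\le2J(2J)^lm_f\qquad(1\le l\le J).
\]
The function $h_l$ has degree at most $l$ on $\{\pm1\}^p$, so it has at most $(p+1)^l\le(2p)^l$ Fourier coefficients. The Cauchy--Schwarz inequality and (F1) give
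\[
|h_l(u)|\le(2p)^{l/2}\|h_l\|_2\le(2p)^{l/2}3^l\,\E_w|h_l(w)|\le2J\,(9J\sqrt p)^l\,m_f .
\]
By \eqref{eq:beta}, $9\beta J\sqrt p\le1/2$. Since $h_0=\E_\gamma f$,
\[
\bigl|F_f^{\le J}(\beta\,s\circ u)-\E_\gamma f\bigr|\le2Jm_f\sum_{l\ge1}(9\beta J\sqrt p)^l\le36\beta J^2\sqrt p\;m_f=\frac\alpha4m_f .
\]
Combining this with \eqref{eq:tail1}, \eqref{eq:tail2} and \eqref{eq:params},
\[
|\E_Pf-\E_\gamma f|\le\frac\alpha4\E_\nu|f|+2\eta\|f\|_\infty\le\frac\alpha2\|f\|_\nu .
\]
This implies \eqref{eq:mask} with $P'=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stages}]
Let $d_j=b^{k-j}$. The type $\xi$ consists of independent uniform sign vectors $s^j\in\{\pm1\}^{d_{j-1}}$ for $1\le j\le k$, and one more uniform sign $u^k$. Define $u^{j-1}=s^j\circ u^j$. Let $U_1$ be the inclusion of $\R^{d_0}$ in $\R^d$, and let $U_{j+1}w=U_j(s^j\circ w)/\sqrt b$. Each $U_j$ is an isometry determined by $s^1,\dots,s^{j-1}$. Put $\mu=R\,U_1u^0/\sqrt{d_0}$. Then $|\mu|=R\le\sqrt d$, and for every $j\le k$,
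\[
\mu=R\,U_j(s^j\circ u^j)/\sqrt{d_{j-1}} .
\]
Let $\gamma_j$ and $\nu_j$ be the measures of Lemma~\ref{lem:stage} for $(U_j,s^j)$. In stage $j$, the attacker forces $o(\varphi,\gamma_j,\nu_j)$ by Lemma~\ref{lem:mask} whenever \eqref{eq:mask} holds with $P'=\gamma_j$.

Fix the defender's coins, and define the reference play by giving these answers in all rounds. The answers of stage $j$ depend only on $s^1,\dots,s^j$. Since the defense is staged, the reference encodings of stage $j$ depend only on $s^1,\dots,s^{j-1}$. The vector $u^j$ depends only on $s^{j+1},\dots,s^k$ and $u^k$. So $s^j$ is uniform and independent of these encodings, of $U_j$ and of $u^j$, and Lemma~\ref{lem:stage} applies to each encoding. A union bound over the $H$ rounds shows that the actual play equals the reference play with probability at least $0.98$.

The reference output does not depend on $u^k$, while changing $u^k$ replaces $\mu$ by $-\mu$. It is therefore at distance at least $R$ from $\mu$ with probability at least $1/2$. The theorem follows from \eqref{eq:params} and $b\ge d^{1/k}/2$.
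\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{ass:cohort} implies the cohort condition of Theorem~\ref{thm:upper}, which gives the upper bound. In Theorems~\ref{thm:length} and~\ref{thm:stages}, the failure probability exceeds $1/3$ on average over the prior, and hence for some type. Since $B/\delta\le n$, both logarithms there are at most $\log(2ndH)$.
\end{proof}

\section{Related Works}\label{app:related}
\paragraph{Adaptive attacks and defenses in FL.}
Attacks trained by reinforcement learning \cite{rlattack} motivated the meta-Stackelberg framework \cite{pan,metasg}, from which we take the question and the aggregate-only observation. Farhadkhani et al.\ \cite{relevance} show that, when the server sees individual updates, defenses built for Byzantine clients are also optimal against the weaker threat of data poisoning. Theorem~\ref{thm:length} and Proposition~\ref{prop:static} show that under secure sums, adaptive and fixed attacks differ by a power of the dimension.

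\paragraph{Robustness with secure aggregation.}
Input validation \cite{prio,rofl,acorn}, the geometric median \cite{rfa} and centered clipping \cite{history} operate on sums over the whole cohort. We know of no earlier defense of this kind with messages of length $\widetilde O(d)$ that improves polynomially on $\sqrt d$ against adaptive attackers. Zhu et al.\ \cite{zhu} obtain dimension-free rates by opening sums over small buckets. Choudhary et al.\ \cite{hidra} attack implementations that filter the coordinates in chunks, and they argue that strong aggregation has a computational bottleneck. Our lower bounds are information-theoretic and cover all encodings.

\paragraph{Manipulation under information constraints.}
The closest lower bounds are those of Cheu et al.\ \cite{csu} and Acharya et al.\ \cite{asz}. They show that privacy or communication constraints amplify manipulation when the server sees each message. In our setting, a single message of $\widetilde O(d)$ bits can carry the entire update, and the loss comes from summation. A one-dimensional sum resembles a statistical query with adversarial tolerance \cite{fgv}, a model in which interaction is known to matter \cite{df}. A long sum is more powerful, because one set of inputs must explain all of its coordinates. This is why \eqref{eq:mask} has to hold on the whole space $V_\varphi$.

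\paragraph{Sources of the techniques.}
Recursion on the directions of large variance is due to Lai et al.\ \cite{lrv}, and certifying a mean through its covariance underlies \cite{dkklms,lrv}. Those algorithms face a single corrupted data set, whereas ours combines ellipsoids that come from different corruptions. Encoding by residues appears in distributed mean estimation \cite{davies}, and Lemma~\ref{lem:design} is a metric analogue of a rank condenser \cite{fg}. Moment matching combined with Hermite expansion is the method of \cite{dks}. Step~2 in the proof of Theorem~\ref{thm:length} is a version of the level-$l$ inequality \cite{odonnell}. Truncating at logarithmic degree and extracting low coefficients, as in Lemma~\ref{lem:stage}, follows Pisier's bound on the $K$-convexity constant \cite{kair}. Lemma~\ref{lem:lift} is the spanning property of a maximal dissociated set \cite{tv}.

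\end{document}
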